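\documentclass[10pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\ddr}{\mathrm{d}}
\newcommand{\edr}{\mathrm{e}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tail}{\overrightarrow\nu}

\begin{document}

\title{\bfseries An elementary derivation of the mean number of distinct
values in a sample from the geometric stick-breaking process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of distinct values in a sample is a basic summary of a discrete
random probability measure. For the geometric stick-breaking process with
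success probability $\edr^{-X}$, where $X$ is gamma distributed with integer
shape, De Blasi, Mena and Pr\"unster obtained a two-term expansion of its mean
in powers of $\log n$. Their proof uses Poissonization, de Haan's theory and
fractional integrals. We give a short proof that needs none of these tools.
It consists of one elementary inequality, applied twice, and the binomial
theorem, and it yields smaller remainders. A refinement covers every positive
real shape and determines the mean up to a bounded error.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a discrete random probability measure
\begin{equation}\label{eq:measure}
  \tilde p=\sum_{j\geq1}w_j\delta_{x_j}.
\end{equation}
Its frequencies $w_j\in(0,1)$ add up to one, and its locations $x_j$ are
independent draws from a nonatomic distribution, independent of the
frequencies. Let $K_n$ count the distinct values among $n$ conditionally
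independent observations from $\tilde p$. In Bayesian nonparametrics $K_n$ is
the number of observed species or of occupied mixture components, so its growth
in $n$ is one criterion for choosing a prior.

Since \citet{Kar:67}, this growth has been studied through the number of
frequencies that exceed a small threshold; see \citet{GHP07} for a survey. The
order of $K_n$ is $\log n$ for the Dirichlet process \citep{KH73}, a power of
$n$ for the Pitman--Yor process with positive discount \citep{Pit:06}, and
$(\log n)^2$ for compositions generated by a gamma subordinator \citep{GPY06}.
The geometric stick-breaking process of \citet{FMW10} has frequencies
\begin{equation}\label{eq:geom}
  w_j=p(1-p)^{j-1},\quad j=1,2,\ldots,
\end{equation}
with $p$ random. It belongs to the wider families recently studied by
\citet{GLMP26} and \citet{MMNR26}. For fixed $p$, the mean and variance of
$K_n$ were analyzed by \citet{AKP06}. The main result of \citet{DMP22}, their
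Theorem~2, concerns $p=\edr^{-X}$ with $X$ a gamma variable of shape $m+1$ and
unit rate. For every positive integer $m$ it gives
\begin{equation}\label{eq:known}
  \E(K_n)=\frac{(\log n)^{m+2}}{(m+2)!}
  +\gamma\frac{(\log n)^{m+1}}{(m+1)!}+o\big((\log n)^{m+1}\big).
\end{equation}
It also states that the mean number of frequencies not smaller than $x$ is
$(\log 1/x)^{m+2}/(m+2)!+O((\log 1/x)^m)$ as $x\to0$.

The only proof we know of is the original one. It analyzes the function
$-\edr^{-t}/\log(1-\edr^{-t})$ and expands its iterated primitives. These are
combined by repeated integration by parts and two alternating binomial sums.
The resulting function is shown to satisfy de Haan's condition. Finally,
\eqref{eq:known} follows from a second-order Abelian theorem, adapted from
\citet{BGT87}, and a de-Poissonization bound.

In this paper we prove both statements, with smaller remainders and without any
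of these steps. The proof rests on the inequality
\begin{equation}\label{eq:key}
  \frac1y\leq\frac1{1-\edr^{-y}}\leq\frac1y+1,\quad y>0,
\end{equation}
which holds because $1-\edr^{-y}\leq y\leq\edr^y-1$ and
$1/(1-\edr^{-y})=1+1/(\edr^y-1)$. Its first use shows that $\E(K_n)$ is the
mean number of frequencies above a random threshold close to $\xi/n$, with
$\xi$ standard exponential. Its second use shows that the mean number of
frequencies above $\edr^{-t}$ is $t^{m+2}/(m+2)!$, up to an error of at most
$1+t$. It then remains to expand a power of a sum.

Some ingredients are borrowed. The explicit count of geometric frequencies,
with its rounding error discarded, is also the starting point of \citet{DMP22}.
The random threshold identity is the classical formula for the mean
\citep[equation~(9)]{GHP07}, integrated by parts. \citet{DGP18} also work
directly at fixed $n$ to bound occupancy counts by the counting function of the
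frequencies. Evaluating a counting function at the maximum of $n$ exponential
variables is familiar from the Bernoulli sieve
\citep[Section~4]{GINR09}. Our contribution is the observation that, with
\eqref{eq:key}, these ingredients already suffice.
\medskip

{\it Layout of the paper.}\quad Section~\ref{sec:2} gives the random threshold
identity and Section~\ref{sec:3} proves the main theorem. The complete argument
consists of \eqref{eq:key}, Lemma~\ref{lem:threshold} and the proof of
Theorem~\ref{th:main}. The rest is supplementary: Section~\ref{sec:4} treats
real shapes, including the uniform prior, and the Appendix recovers the general
expansion under de Haan's condition.
\medskip

{\it Notation.}\quad We write $u_+=\max(u,0)$, and $\mathrm{ga}(a,1)$ for the
law with density $s^{a-1}\edr^{-s}/\Gamma(a)$ on $(0,\infty)$. Throughout,
$\xi$ is a standard exponential variable independent of the frequencies, and
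$\gamma=-\Gamma'(1)=\E(-\log\xi)$ is the Euler--Mascheroni constant. Implied
constants may depend on the shape parameter.

\section{Occupancy problem and exponential maxima}
\label{sec:2}

In this section the frequencies in \eqref{eq:measure} are arbitrary. Put
\[
  \tail(x)=\E\,\#\{j: w_j\geq x\}=\sum_{j\geq1}\Prob(w_j\geq x),\quad x>0.
\]
This function is nonincreasing and at most $1/x$. Given the frequencies, the
sample contains $x_j$ with probability $1-(1-w_j)^n$. We read this probability
as a distribution function evaluated at $w_j$. Define
\[
  T_n=-\log(1-\edr^{-\xi/n})>0,\qquad Z_n=T_n-\log n.
\]
The variable $T_n$ has the law of the maximum of $n$ independent standard
exponentials.

\begin{lemma}\label{lem:threshold}
For every $n\geq1$,
\begin{equation}\label{eq:threshold}
  \E(K_n)=\E\big(\tail(\edr^{-T_n})\big)
  \qquad\text{and}\qquad
  0\leq Z_n+\log\xi\leq\xi/n.
\end{equation}
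In particular $\E(Z_n)=\gamma+O(1/n)$, and $\sup_n\E(|Z_n|^r)<\infty$ for each
$r>0$.
\end{lemma}

\begin{proof}
For $w\in(0,1)$,
\[
  \Prob(\edr^{-T_n}\leq w)=\Prob\big(\xi\leq-n\log(1-w)\big)=1-(1-w)^n.
\]
By independence and Tonelli's theorem,
$\E(K_n)=\sum_j\Prob(w_j\geq\edr^{-T_n})=\E(\tail(\edr^{-T_n}))$.
Inequality \eqref{eq:key} at $y=\xi/n$ reads
$n/\xi\leq\edr^{T_n}\leq(n/\xi)(1+\xi/n)$, and taking logarithms gives the
bounds on $Z_n$. These imply $0\leq\E(Z_n)-\gamma\leq1/n$ and
$|Z_n|\leq|\log\xi|+\xi$. The last variable has finite moments of all orders.
\end{proof}

The general expansion in \citet[Theorem~1]{DMP22} also follows from the lemma.
We state it for completeness and prove it in the Appendix. It is not used in
Sections~\ref{sec:3} and~\ref{sec:4}.

\begin{proposition}\label{prop:dehaan}
Let $c\in\R$, and let $\ell$ be slowly varying at zero and of constant sign
near zero. Suppose that $(\tail(\lambda x)-\tail(x))/\ell(x)\to c\log\lambda$
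as $x\to0$, for every $\lambda>0$. Then
\[
  \E(K_n)=\tail(1/n)-c\gamma\,\ell(1/n)+o(\ell(1/n)),\quad n\to\infty.
\]
\end{proposition}

\section{Geometric stick-breaking process}
\label{sec:3}

We turn to the frequencies \eqref{eq:geom}. The next result is Theorem~2 of
\citet{DMP22}, with the remainders $O((\log1/x)^m)$ and $o((\log n)^{m+1})$
replaced by $O(\log1/x)$ and $O((\log n)^m)$.

\begin{theorem}\label{th:main}
Let $m$ be a positive integer and let $p=\edr^{-X}$ in \eqref{eq:geom}, where
$X\sim\mathrm{ga}(m+1,1)$. Then
\begin{align*}
  \tail(x)&=\frac{(\log1/x)^{m+2}}{(m+2)!}+O(\log1/x),\quad x\to0,\\
  \E(K_n)&=\frac{(\log n)^{m+2}}{(m+2)!}
  +\gamma\frac{(\log n)^{m+1}}{(m+1)!}+O\big((\log n)^m\big),
  \quad n\to\infty.
\end{align*}
\end{theorem}

\begin{proof}
Put $Y=-\log(1-p)$, so that $w_j=\edr^{-X-(j-1)Y}$, and fix $t\geq0$. The
number of $j$ with $w_j\geq\edr^{-t}$ is $\lfloor(t-X)/Y\rfloor+1$ if
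$X\leq t$, and zero otherwise. Hence
\begin{equation}\label{eq:count}
  0\leq\tail(\edr^{-t})-\E\big((t-X)_+/Y\big)\leq1.
\end{equation}
Since $1-\edr^{-Y}=\edr^{-X}$, inequality \eqref{eq:key} at $y=Y$ gives
$\edr^X-1\leq1/Y\leq\edr^X$. The factor $\edr^X$ cancels the exponential in the
gamma density:
\[
  \E\big((t-X)_+\,\edr^X\big)=\int_0^t(t-s)\frac{s^m}{m!}\,\ddr s
  =\frac{t^{m+2}}{(m+2)!}.
\]
As $(t-X)_+\leq t$, we conclude that
\begin{equation}\label{eq:sandwich}
  -t\leq\tail(\edr^{-t})-\frac{t^{m+2}}{(m+2)!}\leq1
  \quad\text{for all }t\geq0.
\end{equation}
The choice $t=\log1/x$ proves the first statement.

For the second, set $t=T_n=\log n+Z_n$ in \eqref{eq:sandwich} and take
expectations. By Lemma~\ref{lem:threshold} and the binomial theorem,
\begin{align*}
  \E(K_n)&=\frac{\E\big((\log n+Z_n)^{m+2}\big)}{(m+2)!}+O(\log n)\\
  &=\frac{(\log n)^{m+2}}{(m+2)!}
  +\E(Z_n)\frac{(\log n)^{m+1}}{(m+1)!}+O\big((\log n)^m\big),
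\end{align*}
because each moment of $Z_n$ is bounded in $n$ and $m\geq1$. Substituting
$\E(Z_n)=\gamma+O(1/n)$ completes the proof.
\end{proof}

\begin{remark}
The expansion of $\tail(x)$ has no term of order $(\log1/x)^{m+1}$. In
\citet{DMP22} this comes from the vanishing of an alternating sum. Here it
holds because $1/Y$ and $1/p$ differ by at most one, which rules out all the
powers $2,\ldots,m+1$ at once. The second term of $\E(K_n)$ is therefore due
entirely to the mean of $Z_n$.
\end{remark}

\section{Real shape extension}
\label{sec:4}

For $X\sim\mathrm{ga}(\rho+1,1)$ with real $\rho>-1$,
\citet[Remark~2]{DMP22} find the leading term of $\E(K_n)$ and note that the
next term requires a finer estimate. We obtain such an estimate by keeping the
difference
\[
  D=\edr^X-\frac1Y=\frac1p+\frac1{\log(1-p)}\in(0,1],
\]
which was only bounded in the preceding proof. Let $c_\rho=\E(D)$ and
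$g_r=\E((-\log\xi)^r)=(-1)^r\Gamma^{(r)}(1)$ for $r=0,1,\ldots$. Thus $g_0=1$
and $g_1=\gamma$.

\begin{proposition}\label{prop:real}
Let $\rho>-1$ and let $p=\edr^{-X}$ in \eqref{eq:geom}, where
$X\sim\mathrm{ga}(\rho+1,1)$. Then
\begin{equation}\label{eq:sharp}
  0\leq\tail(\edr^{-t})-\frac{t^{\rho+2}}{\Gamma(\rho+3)}+c_\rho t
  \leq\rho+2\quad\text{for all }t\geq0,
\end{equation}
and, as $n\to\infty$,
\[
  \E(K_n)=\sum_{0\leq r<\rho+2}\frac{g_r}{r!}\,
  \frac{(\log n)^{\rho+2-r}}{\Gamma(\rho+3-r)}-c_\rho\log n+O(1).
\]
\end{proposition}

\begin{proof}
Put $k=\rho+2>1$. The bounds \eqref{eq:count} hold for any law of $p$, and
\[
  (t-X)_+/Y=(t-X)_+\,\edr^X-tD+\min(t,X)D.
\]
The first term on the right has mean
$\int_0^t(t-s)s^\rho\,\ddr s/\Gamma(\rho+1)=t^k/\Gamma(k+1)$. The mean of the
last term lies between $0$ and $\E(X)=\rho+1$. This proves \eqref{eq:sharp}.
With $L=\log n$ and $n\geq2$, Lemma~\ref{lem:threshold} then gives
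\begin{equation}\label{eq:moment}
  \E(K_n)=\frac{\E\big((L+Z_n)^k\big)}{\Gamma(k+1)}-c_\rho L+O(1).
\end{equation}

Let $q\geq1$ be the largest integer strictly less than $k$. Since
$0<k-q\leq1$, we have $|u^{k-q}-v^{k-q}|\leq|u-v|^{k-q}$ for $u,v>0$. Apply
Taylor's formula to $u\mapsto u^k$ between the positive numbers $L$ and
$L+Z_n$, with the $q$th derivative in the Lagrange remainder. This yields
\[
  \bigg|(L+Z_n)^k-\sum_{r=0}^q\binom krL^{k-r}Z_n^r\bigg|
  \leq\binom kq|Z_n|^k,
\]
and the right side has bounded mean. For $1\leq r\leq q$, \eqref{eq:threshold}
gives
\[
  |Z_n^r-(-\log\xi)^r|\leq r(|\log\xi|+\xi)^{r-1}\xi/n,
\]
so $\E(Z_n^r)=g_r+O(1/n)$. Inserting these estimates in \eqref{eq:moment}
finishes the proof.
\end{proof}

The second term of $\E(K_n)$ is thus $\gamma(\log n)^{\rho+1}/\Gamma(\rho+2)$
when $\rho>0$, and $-c_\rho\log n$ when $-1<\rho<0$. At $\rho=0$ the two terms
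cancel, as we now check.

\begin{example}
For $\rho=0$ the success probability is uniform on $(0,1)$ and $Y$ is standard
exponential. Then $c_0$ is a classical integral for $\gamma$. Indeed,
integration by parts gives
\[
  \int_\varepsilon^\infty\Big(\frac1{1-\edr^{-y}}-\frac1y\Big)\edr^{-y}\,\ddr y
  =\edr^{-\varepsilon}\log\varepsilon-\log(1-\edr^{-\varepsilon})
  -\int_\varepsilon^\infty\edr^{-y}\log y\,\ddr y,
\]
and letting $\varepsilon\to0$ shows that $c_0=\gamma$. Therefore
\[
  \tail(x)=\tfrac12(\log1/x)^2-\gamma\log1/x+O(1),\qquad
  \E(K_n)=\tfrac12(\log n)^2+O(1).
\]
This recovers Proposition~1 of \citet{DMP22}, where the remainder for
$\E(K_n)$ is $o(\log n)$.
\end{example}

\appendix
\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:dehaan}}

We use the dominated convergence argument of \citet[Theorem~3.9.1]{BGT87} and
\citet{DMP22}, with Lemma~\ref{lem:threshold} in place of Poissonization.
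Changing the signs of both $\ell$ and $c$ if necessary, assume $\ell>0$. Put
\[
  V(t)=\tail(\edr^{-t}),\qquad a(t)=\ell(\edr^{-t}),\qquad
  \Delta_L(z)=\frac{V(L+z)-V(L)}{a(L)}.
\]
By \eqref{eq:threshold}, we must show that
$\E(\Delta_{\log n}(Z_n))\to-c\gamma$. The hypothesis says that
$\Delta_L(z)\to-cz$ as $L\to\infty$. This convergence is locally uniform,
because $\Delta_L$ is monotone and the limit is continuous. Since
$Z_n\to-\log\xi$, it follows that $\Delta_{\log n}(Z_n)$ converges almost
surely to $c\log\xi$, whose mean is $-c\gamma$.

It remains to find an integrable bound. Choose $C$ and $t_0$ such that
\[
  V(t+1)-V(t-1)\leq Ca(t)\quad\text{and}\quad a(t\pm1)\leq\edr^{1/2}a(t)
  \qquad\text{for }t\geq t_0.
\]
Let $L\geq t_0$. If $L+z\geq t_0$, summing unit increments of $V$ from $L$
towards $L+z$ gives
\[
  |\Delta_L(z)|\leq C\sum_{0\leq i\leq|z|}\edr^{i/2}\leq3C\edr^{|z|/2}.
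\]
If $L+z<t_0$, then $|z|>L-t_0$ and
$|\Delta_L(z)|\leq|\Delta_L(t_0-L)|+V(t_0)/a(L)$. A positive function slowly
varying at zero satisfies $x^{-1/2}\ell(x)\to\infty$ as $x\to0$
\citep[Proposition~1.3.6]{BGT87}, so $1/a(L)=o(\edr^{L/2})$. Hence there is a
constant $C'$ with $|\Delta_L(z)|\leq C'\edr^{|z|/2}$ for all $z\in\R$ and all
large $L$. Finally, \eqref{eq:threshold} gives
$\edr^{|Z_n|/2}\leq(\xi^{1/2}+\xi^{-1/2})\edr^{\xi/2}$, which has finite mean.
\hfill\qed

\end{document}
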